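# Dimension-Free Minimax Optimality of Kernel Tests for Conditional Moment Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel versions of *Integrated Conditional Moment* (ICM) tests are often recommended when there are many covariates, but their known optimality against smooth alternatives involves constants that depend on the dimension. We remove this dependence. For every log-concave covariate distribution, in every dimension and at every sample size, a kernel test attains the minimax separation rate against Lipschitz or Hölder misspecification. The constant depends only on the permitted error probability, and the rate is given by one formula. The proof rests on a geometric property of Lipschitz functions under log-concave measures, which we establish by optimal transport. For standard Gaussian covariates we also find the exact minimax constant, and we show that the Gaussian kernel attains it when its tuning parameter is about $d^{-1/2}$. Without log-concavity the result fails: for some designs, every kernel test needs exponentially more observations than the best test. A minimax regression estimator is obtained as a byproduct.

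**JEL Classification:** C12; C14; C52

**Keywords:** Conditional Moment Restriction, Specification Tests, Curse of Dimensionality, Minimax Rates, Log-Concave Measures

## 1. Introduction

This paper asks how much power a kernel specification test loses to the dimension $d$ of the covariates, and whether another test could lose less. Building on Bierens (1982) and Muandet et al. (2020), Li and Song (2022) write ICM statistics as squared norms in a reproducing kernel Hilbert space. They note that the embedded moment is estimated at rate $n^{-1/2}$ in any dimension, and they argue that kernel tests should therefore resist the curse of dimensionality. They leave the best kernel undetermined.

The root-$n$ rate does not decide the matter, because the embedded norm of a misspecification can itself shrink with $d$ (see Ramdas et al., 2015). Classical minimax theory does not decide it either. For Lipschitz alternatives the benchmark is $C_d\,n^{-2/(d+4)}$, with $C_d$ unspecified. At $n=100$ and $d=20$, a case simulated by Li and Song, the power of $n$ equals $0.68$, so nearly everything depends on $C_d$.

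Our results are the following.

**Optimality in Every Dimension.** For any log-concave design and any concave modulus of continuity, some kernel test is minimax up to a constant that involves neither $d$, $n$, the design nor the modulus (Theorem 1). Existing optimality results, as far as we know, are of two kinds. Some hold $d$ fixed, as in Horowitz and Spokoiny (2001) and Guerre and Lavergne (2002). Others take the alternatives to form an ellipsoid or a quadratically convex set, as in Ingster and Sapatinas (2009), Balasubramanian et al. (2021) and Li and Neykov (2023). See Sang et al. (2026) for recent minimax results on kernel specification tests. A Lipschitz ball is not an ellipsoid, and the usual comparison through disjoint bumps loses factors that grow with $d$.

**Explicit Rates.** On the cube we obtain the rate for all pairs $(n,d)$ (Corollary 4). Its form changes at $d\asymp\log n$.

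**An Exact Constant and a Bandwidth Rule.** Take standard Gaussian covariates, a small Lipschitz constant $L$ and $nL^2=d^\kappa$. The minimax radius is then asymptotic to $L/\sqrt{\lceil2\kappa\rceil}$, unless $2\kappa$ is an integer. A single Gaussian kernel attains it for all such $\kappa$ (Theorem 5). Related hierarchies of polynomial degrees describe particular kernel methods in Ghorbani et al. (2021) and Yan and Zhang (2023). Our lower bound covers all tests.

**The Limits of Kernel Tests.** Without log-concavity, all kernel tests can be exponentially inefficient, even when the kernel is chosen after seeing the covariates (Theorem 6). Escanciano (2009) shows that each ICM test has directions of low power. In our example another test detects the whole class of alternatives.

**A Minimax Estimator.** The same kernels give minimax regression estimators under every log-concave design (Corollary 7). The closest work is Bizeul and Klartag (2025). They obtain minimax estimation bounds for Lipschitz functions, over a range of sample sizes, when polynomials approximate at the Gaussian rate. We need no assumption on polynomial approximation.

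Section 2 states the main theorem and the geometric result behind it. Section 3 treats estimated parameters and explicit rates. Section 4 gives the counterexample, Section 5 the estimator, and Section 6 concludes. Appendix A lists the published results we use, and Appendices B and C contain the proofs.

## 2. Main Result and Main Idea

### 2.1 The Testing Problem

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with $X\in\mathbb R^d$ and $n\ge4$. Put $f(x)=\mathbb E(Y\mid X=x)$. Until Section 3.1, $Y$ is the residual from a fully specified model, and we test
$$H_0:f=0\qquad\text{against}\qquad H_1(\rho):\|f\|\ge\rho .$$
Here $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ refer to $L_2(\mu)$, for a reference probability measure $\mu$. We write $|\cdot|$ for Euclidean and Frobenius norms. The assumptions are:

- (A1) $X$ has a density $q$ with respect to $\mu$, and $1/b\le q\le b$.
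- (A2) $\mu$ has a log-concave density on $\mathbb R^d$.
- (A3) $\mathbb E(Y^2\mid X)\le1$.
- (A4) $f$ belongs to $\mathcal F_\omega=\{f:|f|\le1,\ |f(x)-f(x')|\le\omega(|x-x'|)\}$. The modulus $\omega$ is concave, nondecreasing and not identically zero, with $\omega(0)=0$ and $\omega\le2$.

Assumption A2 covers Gaussian laws with any nonsingular covariance, uniform laws on convex bodies, and products of exponential or logistic laws. Assumption A3 allows heteroskedasticity of unknown form. The bound $\omega\le2$ is no restriction, since $|f|\le1$.

The *total error* of a test is its largest rejection probability under $H_0$ plus its largest acceptance probability under $H_1(\rho)$. Both are taken over all conditional laws of $Y$ satisfying A3 and A4. Fix $\alpha\in(0,1)$. The *minimax radius* $\rho_n^*$ is the infimum of those $\rho$ at which some test has total error at most $\alpha$.

A *kernel test* rejects when
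$$U_k=\frac1{n(n-1)}\sum_{i\ne j}Y_i\,k(X_i,X_j)\,Y_j$$
exceeds a critical value. The kernel and the critical value may depend on $(X_i,|Y_i|)_{i\le n}$ and on independent randomization. This includes bandwidths computed from the covariates and the Rademacher multiplier bootstrap. Let $\rho_n^{\rm ker}$ be the minimax radius among kernel tests.

The design enters the answer through the Kolmogorov widths of the Lipschitz ball,
$$w_N=\inf_{\dim E\le N}\ \sup_{\operatorname{Lip}(f)\le1}\operatorname{dist}(f,E),\qquad N\ge1,$$
where $E$ ranges over subspaces of $L_2(\mu)$ that contain the constants. Under A2, $0<w_N<\infty$. Define
$$R_n^2=\min_{N\ge1}\Big\{\omega(w_N)^2+\frac{\sqrt N}{n}\Big\}.\tag{1}$$

**Theorem 1** *Under A1–A4 there are constants $c,C>0$, depending only on $\alpha$ and $b$, such that*
$$cR_n\le\rho_n^*\le\rho_n^{\rm ker}\le CR_n .$$
*The upper bound is attained by the projection kernel of any subspace that achieves $w_N$ within a factor of two, where $N$ minimizes (1).*

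**Proof** See Appendix C. ■

*Remark.* The test does not use $q$, while the lower bound holds even when $q$ is known. Adding a Gaussian kernel to the projection kernel makes it integrally strictly positive definite and changes only $C$.

### 2.2 Why Kernel Tests Are Optimal

The upper bound is elementary, and the difficulty lies in the lower bound. A large $w_N$ supplies only about $N$ well-separated Lipschitz functions. This does not make testing hard, since a scan over $N$ candidates costs only $\log N$. We need exponentially many alternatives. Random combinations of the $N$ functions are numerous enough, but they may be unbounded, far from Lipschitz, and carried by a set of tiny probability.

The next theorem removes these obstacles. Let $\mathcal B(A,\Lambda)$ be the set of functions bounded by $A$ with Lipschitz constant at most $\Lambda$.

**Theorem 2** *For each $\epsilon\in(0,1/8]$ there is $A=A(\epsilon)\ge1$ with the following property. For every $d$, every $\mu$ satisfying A2 and every $N$, there is a measurable map $\Phi$ from $\mathbb R^d$ to a Euclidean space such that*
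$$\int|\Phi|^2d\mu\ge1-\epsilon,\qquad\int\Phi\Phi^\top d\mu\preceq\frac\epsilon NI,$$
*and, for a standard normal vector $g$, the random function $F=g^\top\Phi$ satisfies*
$$\mathbb E\operatorname{dist}\big(F,\mathcal B(A,A/w_N)\big)^2\le\epsilon .$$

**Proof** See Appendix C. ■

The proof uses optimal transport twice. Suppose the initial functions are carried by a set of small probability $p$. Composing them with the transport map onto that set spreads them over the whole design, and it multiplies their gradients by only $\log(1/p)$ on average. This step loses some dimensions. We recover them by transporting two parts of the design onto the whole and placing a copy of the family on each part.

The heat semigroup converts average gradient bounds into pointwise ones. A similar step of truncation and smoothing appears in the entropy bounds of Bizeul and Klartag (2025).

## 3. Estimation Effect and Explicit Rates

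### 3.1 Estimated Parameters

Now let the null be $f\in\mathcal M$, where $0\in\mathcal M\subset\mathcal F_\omega$, and let the alternative be $\operatorname{dist}(f,\mathcal M)\ge\rho$.

**Theorem 3** *Assume A1–A4.*

*(i) Suppose an estimator $\hat f\in\mathcal M$, computed from $\lfloor n/2\rfloor$ observations, satisfies $\mathbb E\|\hat f-f\|^2\le C_0R_n^2$ under the null. Then a kernel test on the remaining residuals has total error at most $\alpha$ for $\rho\ge C(\alpha,b,C_0)R_n$.*

*(ii) There is $c=c(\alpha,b)>0$ with the following property. If $\omega(w_1)^2\ge1/n$ and $\mathcal M$ is covered by at most $\exp(nR_n^2)$ balls of radius $cR_n$, then no test has total error at most $\alpha$ for $\rho\le cR_n$.*

**Proof** See Appendix C. ■

For a regular model with $p$ parameters, the estimation and covering conditions ask that $p/n$ be smaller than $R_n^2$, up to a logarithm.

*Remark.* If the model is a closed linear space $V$, the projection idea of Li and Song (2022) makes the estimator unnecessary. Replace the subspace in Theorem 1 by its projection onto $V^\perp$. When $b=1$, the same proof gives the upper bound $CR_n$ for any dimension of $V$.

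### 3.2 The Cube

**Corollary 4** *Assume A1, A3 and A4, with $\mu$ uniform on $[0,1]^d$ and $\omega(t)=\min(t^s,2)$, $0<s\le1$. With constants depending only on $\alpha$ and $b$,*
$$\rho_n^*\asymp\rho_n^{\rm ker}\asymp\begin{cases}d^{-s/2}\,n^{-2s/(d+4s)},&d\le\log n,\\[1ex]\min\Big\{1,\dfrac{\log(1+d/\log n)}{\log n}\Big\}^{s/2},&d\ge\log n.\end{cases}$$

**Proof** See Appendix C. ■

For small fixed $\rho$ and large $d$, detecting every Lipschitz departure of size $\rho$ therefore takes $d^{\Theta(1/\rho^2)}$ observations. No test is insensitive to the dimension, but the cost is polynomial.

### 3.3 Gaussian Covariates and the Gaussian Kernel

**Theorem 5** *Let $X\sim\mu=N(0,I_d)$, and assume A3 and A4 with $\omega(t)=\min(Lt,2)$. Let $d\to\infty$, $L\to0$ and $nL^2=d^{\kappa+o(1)}$, where $\kappa>0$ and $2\kappa$ is not an integer. Then*
$$\frac{\rho_n^*}{L}\longrightarrow\frac1{\sqrt{\lceil2\kappa\rceil}} .$$
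*The limit is attained by the kernel $\exp(-\gamma|x-x'|^2)$ with $\gamma=1/(\sqrt d\,\log d)$.*

**Proof** See Appendix C. ■

*Remark.* The proof also gives the signal-to-noise ratio $n\,\mathbb EU_k/\|k\|$ for other tuning rules, where $\|k\|$ is the $L_2(\mu\otimes\mu)$ norm. The population version of the principal-value rule of Li and Song (2022) gives $\gamma=1/2$, for which the ratio is at most $n(5/9)^{d/4}$. The median heuristic gives $\gamma\asymp1/d$. It weights a component of degree $j$ by about $d^{-j}$, whereas the rule above gives $d^{-j/2-o(1)}$. Li (2025) reports poor performance of both $\gamma=1/2$ and the median rule at $d=20$.

## 4. A Design on Which Every Kernel Test Fails

The upper bound $\rho_n^{\rm ker}\le CR_n$ does not rely on log-concavity. Optimality does.

**Theorem 6** *Assume A3 and A4 with $\omega(t)=\min(t,2)$. For every $\eta>0$ there is $c=c(\eta,\alpha)>0$ such that, for all large $n_0$, some design $\mu=P_X$ on a Euclidean space satisfies*
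$$\rho_{n_0}^*\le\eta\qquad\text{and}\qquad\rho_n^{\rm ker}\ge\tfrac14\quad\text{for all }n\le e^{cn_0}.$$

**Proof** See Appendix C. ■

On this design, Euclidean Lipschitz functions behave like Hölder functions on a cube with the maximum norm. By a theorem of Austin (2016), such functions nearly depend on few coordinates. A scan finds these coordinates, but a single quadratic form cannot. The construction borrows from the mod-2 covers of Arzhantseva et al. (2012) and the snowflake embeddings of Andoni et al. (2018).

## 5. A Minimax Estimator

**Corollary 7** *Under A1–A4 with $b=1$, and with absolute constants,*
$$\inf_{\hat f}\sup\mathbb E\|\hat f-f\|^2\asymp\min_{N\ge1}\Big\{\omega(w_N)^2+\frac Nn\Big\}.$$
*The rate is attained by $\hat f=n^{-1}\sum_iY_i\,k(X_i,\cdot)$, where $k$ is a projection kernel as in Theorem 1 for the minimizing $N$.*

**Proof** See Appendix C. ■

This estimator is the empirical conditional moment embedding itself.

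## 6. Conclusion

Under log-concave designs, a suitable kernel test loses no more to the dimension than every test must, up to a constant. For general designs this is false by an exponential margin.

The results have two limitations. The kernel in Theorem 1 depends on $\mu$ and is defined by an approximation problem, which we solve explicitly only in Section 3. The theorem also covers smoothness of order at most one. Adaptation to an unknown log-concave design and higher smoothness remain open.

## A. Background

Call a probability measure *regular* if it has density $e^{-V}$ on a closed ball $\Omega$, with $V$ convex and smooth on $\Omega$. Every log-concave density is an $L_1$ limit of regular ones: convolve with a narrow Gaussian and restrict to a large ball.

For regular $\mu$, let $\ell^2$ be the best constant in the Poincaré inequality $\operatorname{Var}_\mu h\le\ell^2\int|\nabla h|^2d\mu$. Facts F1–F4 concern regular measures.

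- (F1) Let $P_t$ be the self-adjoint Markov semigroup generated by $\Delta-\nabla V\cdot\nabla$ with Neumann boundary conditions. For bounded $h$, $2t|\nabla P_th|^2\le P_t(h^2)$. See Bakry et al. (2014, Section 4.7), and Wang (2014, Chapter 3) for convex boundaries.
- (F2) There is a 1-Lipschitz $u$ with $\int u\,d\mu=0$ and $\int|u|\,d\mu\ge c\ell$, where $c>0$ is absolute (Milman, 2009).
- (F3) The quadratic optimal transport map $T$ between two smooth positive densities on $\Omega$ is a $C^1$ diffeomorphism of $\Omega$. Its Jacobian $DT$ is symmetric and positive definite (Caffarelli, 1996; Urbas, 1997).
- (F4) For a probability density $v$ with respect to $\mu$, $W_2(v\mu,\mu)\le2\|v-1\|_{\dot H^{-1}(\mu)}\le2\ell\|v-1\|$ (Peyre, 2018).

The next two facts are used only for Theorem 6.

- (F5) For each $\delta>0$ there is $j_0$ such that, for every $J$, each function on $[0,1]^J$ that is 1-Lipschitz in the maximum norm is within $\delta$ in $L_1$ of a function of at most $j_0$ coordinates (Austin, 2016).
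- (F6) For each $\delta>0$ there is $t$ such that, for every $n$ and every quadratic polynomial $Q$, the probability of $\{Q>0\}$ under a $t$-wise uniform law on $\{\pm1\}^n$ is within $\delta$ of its probability under the uniform law (Diakonikolas et al., 2010).

We also use McShane's formula.

- (F7) Suppose $|h(x)-h(x')|\le\eta+\Lambda\,\mathsf d(x,x')$ on a subset $S$ of a metric space. Then $\inf_{x'\in S}\{h(x')+\Lambda\,\mathsf d(\cdot,x')\}$ is $\Lambda$-Lipschitz and lies within $\eta$ of $h$ on $S$. Truncation at $\pm\sup|h|$ preserves both properties.

## B. Auxiliary Lemmas

**Lemma 8** *Assume A1 and A3. Let $k\ne0$ be a positive semidefinite kernel with finite $L_2(\mu\otimes\mu)$ norm $\|k\|$ and integral operator $K$. Put $D_f=\langle fq,K(fq)\rangle$ and $\tau=b\|k\|/n$. For $\beta\in(0,1)$,*
$$\mathbb P\big(|U_k-D_f|>D_f/2+4\tau/\beta\big)\le\beta .$$
*In particular, the test $U_k>8\tau/\alpha$ has total error at most $\alpha$ against all $f$ with $D_f>32\tau/\alpha$.*

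**Proof** We have $\mathbb EU_k=D_f$ and $\|K(fq)\|^2\le\|k\|D_f$. Hoeffding's variance formula gives
$$\operatorname{Var}U_k\le\frac{4b}n\|K(fq)\|^2+\frac{4b^2}{n^2}\|k\|^2\le4\tau D_f+4\tau^2 .$$
Apply Chebyshev's inequality. ■

The next lemma applies the mixture method (Ingster and Suslina, 2003) to a projected Gaussian prior.

**Lemma 9** *Assume A1. Let $F=g^\top\Phi$ with $\int\Phi\Phi^\top d\mu\preceq\lambda I$, and let $h$ be the $L_2(\mu)$ projection of $F$ onto $\mathcal B(A,\Lambda)$. Let $0<a\le1/A$, and suppose $ah$ is an alternative with probability at least $1-\pi$. Then every test of a null containing $f=0$ has total error at least*
$$1-\pi-\big\{\exp(n^2a^4b^2A^2\lambda/2)-1\big\}^{1/2}.$$

**Proof** Let $Y=\pm1$, with conditional mean $0$ under the null and $ah$ under the mixture. With $h'$ an independent copy of $h$,
$$1+\chi^2=\mathbb E\big(1+a^2\langle h,qh'\rangle\big)^n\le\mathbb E\exp\big(na^2\langle h,qh'\rangle\big).$$
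The set $\mathcal B(A,\Lambda)$ is closed, convex and symmetric, so the projection is odd and 1-Lipschitz. Given $h'$, the map $g\mapsto\langle h,qh'\rangle$ therefore has mean zero and Lipschitz constant at most $bA\sqrt\lambda$. Gaussian concentration bounds the last expectation by $\exp(n^2a^4b^2A^2\lambda/2)$. Total variation is at most $\sqrt{\chi^2}$. ■

In the rest of this appendix $\mu$ is regular, and $c,C$ denote absolute constants. The computation behind Lemma 10 is the "above the tangent" argument; see Cordero-Erausquin (2002) and Barthe and Kolesnikov (2008).

**Lemma 10** *Let $v_0,v_1$ be smooth positive probability densities with respect to $\mu$, and let $T$ be the optimal map from $v_0\mu$ to $v_1\mu$. Then*
$$\int\|DT\|_{\rm op}\,v_0\,d\mu\le2+2\log\sup v_1+2\int|\nabla v_0|\,|T(x)-x|\,d\mu .$$

**Proof** The change of variables formula reads $v_0e^{-V}=(v_1e^{-V})(T)\det DT$. By convexity of $V$,
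$$-\log\det DT\le\log v_1(T)-\log v_0-\nabla V\cdot(T-x).$$
On $\partial\Omega$, the outward normal component of $T-x$ is nonpositive, because $T(x)\in\Omega$. The divergence theorem applied to $(T-x)v_0e^{-V}$ gives
$$\int\operatorname{tr}(DT-I)\,v_0\,d\mu\le\int\nabla V\cdot(T-x)\,v_0\,d\mu-\int\nabla v_0\cdot(T-x)\,d\mu .$$
Integrate the first inequality against $v_0\mu$ and add the second. Since $\int v_0\log v_0\,d\mu\ge0$,
$$\int\operatorname{tr}(DT-I-\log DT)\,v_0\,d\mu\le\log\sup v_1+\int|\nabla v_0|\,|T-x|\,d\mu .$$
Each eigenvalue $z$ of $DT$ satisfies $z-1-\log z\ge0$ and $z\le2+2(z-1-\log z)$. The claim follows. ■

An *$(M,r,\epsilon)$-field* is a Lipschitz map $\Phi$ from $\Omega$ to a Euclidean unit ball such that
$$\int\Phi\Phi^\top d\mu\preceq I/M,\qquad|\nabla\Phi|\le1/r\ \text{ a.e.},\qquad\int|\Phi|\,d\mu\ge1-\epsilon .$$
Here $M>0$ need not be an integer. A *weak* field satisfies $\int|\nabla\Phi|\,d\mu\le1/r$ in place of the pointwise gradient bound.

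**Lemma 11** *If a weak $(M,r,\epsilon)$-field exists, then an $(M,\delta r,\epsilon+\delta)$-field exists for every $\delta>0$.*

**Proof** Summing F1 over coordinates gives $|\nabla P_tH|\le(2t)^{-1/2}$ for every vector-valued $H$ with $|H|\le1$. Let $\Psi$ be the weak field. As in Ledoux (2004), with the Frobenius inner product between Jacobians,
$$\int H^\top(\Psi-P_t\Psi)\,d\mu=\int_0^t\!\!\int\nabla P_sH\cdot\nabla\Psi\,d\mu\,ds\le\sqrt{2t}/r .$$
Hence $\int|\Psi-P_t\Psi|\,d\mu\le\sqrt{2t}/r$. Take $\Phi=P_t\Psi$ with $\sqrt{2t}=\delta r$. The matrix bound is preserved because $P_t$ is a contraction of $L_2(\mu)$. ■

**Lemma 12** *There is an absolute $c_0\in(0,1)$ with the following property. If an $(M,r,\epsilon)$-field exists with $r\le\ell$, then a $\big((1+c_0)M,\ c_0\delta r,\ 2\epsilon+2\delta\big)$-field exists for every $\delta\in(0,1)$.*

**Proof** Let $\Phi$ be the given field, and take $u$ from F2. Its positive and negative parts both have mean at least $c\ell/2$, and $\int u^2d\mu\le\ell^2$. By the Paley–Zygmund inequality and mollification, there are a smooth 1-Lipschitz $u$ and an absolute $a_0>0$ with
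$$\mu(u\ge2a_0\ell)\ge2a_0,\qquad\mu(u\le-2a_0\ell)\ge2a_0 .$$

*Two transport maps.* Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Set
$$\psi_\pm=a_0+\beta\big(\pm u/(a_0\ell)\big),\qquad Z_\pm=\int\psi_\pm\,d\mu\in[a_0,1-a_0].$$
The densities $v_\pm=\psi_\pm/Z_\pm$ lie in $[a_0,2/a_0]$ and satisfy $|\nabla v_\pm|\le C/\ell$. Let $T_\pm$ be the optimal map from $v_\pm\mu$ to $\mu$. By F4, $\int|T_\pm-x|\,d\mu\le C\ell$. Lemma 10 then gives
$$\int\|DT_\pm\|_{\rm op}\,d\mu\le C.\tag{2}$$

*Two disjoint cutoffs.* Divide $[-a_0\ell,a_0\ell]$ into $\lceil1/\delta\rceil$ equal intervals. One of them, with centre $t$ and half-length $\theta\ge a_0\ell\delta/2$, satisfies $\mu(|u-t|<\theta)\le\delta$. Put
$$\chi_\pm=\min\big\{1,\ \max\{0,\pm(u-t)\}/\theta\big\}.$$
Then $\chi_+\chi_-=0$, $\chi_\pm\le\psi_\pm$, $\int(1-\chi_+-\chi_-)\,d\mu\le\delta$ and $\int|\nabla\chi_\pm|\,d\mu\le\delta/\theta\le C/\ell$.

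*The new field.* Define
$$\Psi=\big(\chi_+\,\Phi\circ T_+,\ \ \chi_-\,\Phi\circ T_-\big).$$
It takes values in a unit ball, and its second moment matrix is block diagonal. Each block is at most
$$\int\psi_\pm\,(\Phi\Phi^\top)\circ T_\pm\,d\mu=Z_\pm\int\Phi\Phi^\top d\mu\preceq\frac{1-a_0}MI .$$
In the same way, $\int(1-|\Psi|)\,d\mu\le\delta+(Z_++Z_-)\epsilon\le\delta+2\epsilon$. Finally, $|\nabla(\Phi\circ T_\pm)|\le\|DT_\pm\|_{\rm op}/r$ a.e. By (2) and $r\le\ell$, we get $\int|\nabla\Psi|\,d\mu\le C/r$. Apply Lemma 11. ■

## C. Proofs

**Proof of Theorem 2.**

Write $w=w_N$ and $\eta=\epsilon/10$. Choose $A_0\ge1$ with $\mathbb E(|\xi|-A_0)_+^2\le\eta$ for a standard normal $\xi$.

*Step 1: orthonormal functions with a small joint gradient.* Consider $N$-tuples of bounded, centred, 1-Lipschitz functions. The supremum of their Gram determinants is positive and finite. Choose $f_1,\dots,f_N$ whose Gram matrix $G$ achieves at least a quarter of it.

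As a function of $f_i$, the determinant is proportional to the squared distance from $f_i$ to $\operatorname{span}\{1,f_l:l\ne i\}$. This span has dimension $N$, and bounded functions are $L_2$-dense in the Lipschitz ball. The distance is therefore at least $w/2$, which means $(G^{-1})_{ii}\le4/w^2$.

Hence at least $M=\lceil N/2\rceil$ eigenvalues of $G$ are at least $w^2/8$. Their eigenvectors define bounded, centred, orthonormal functions $e_1,\dots,e_M$ with
$$\sum_l|\nabla e_l|^2\le\frac8{w^2}\sum_i|\nabla f_i|^2\le\frac{16M}{w^2}.$$
Put $\Phi_0=(e_1,\dots,e_M)/\sqrt M$.

*Step 2: passage to a regular measure.* Let $p$ be the density of $\mu$. Choose a regular $\mu'$, with density $p'$ on $\Omega$, such that $\int|p-p'|\le\eta/A_0^2$. Since $\Phi_0$ is bounded, we may take $\mu'$ so close to $\mu$ that, after recentring and a linear map near the identity,
$$\int\Phi_0\,d\mu'=0,\qquad\int\Phi_0\Phi_0^\top d\mu'=I/M,\qquad|\nabla\Phi_0|\le5/w .$$
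In Steps 3–5, fields and $\ell$ refer to $\mu'$.

*Step 3: choice of a level.* Let $S_j=\{|\Phi_0|\ge2^{j-2}\}$ for $j\ge1$. Then
$$1=\int|\Phi_0|^2d\mu'\le\tfrac14+\sum_{j\ge1}4^{j-1}\mu'(S_j).$$
Since $\sum_j1/(4j^2)<3/4$, some $j$ satisfies
$$\mu'(S_j)\ge4^{-j}j^{-2}.\tag{3}$$
Fix this $j$. We claim that
$$2^jw/j\le C\ell.\tag{4}$$
For $j\le3$, this follows from the Poincaré inequality applied to the coordinates of $\Phi_0$. For $j\ge4$, let $\zeta=(|\Phi_0|-2^{j-3})_+$. It vanishes outside a set of measure at most $4^{3-j}\le1/4$. By (3),
$$\frac{c}{j^2}\le\frac34\int\zeta^2d\mu'\le\operatorname{Var}_{\mu'}\zeta\le\ell^2\,\frac{25}{w^2}\,4^{3-j},$$
which proves (4).

*Step 4: spreading the family.* Set
$$m=\Big\lceil\frac{\log(34j^2/\eta)}{\log(1+c_0)}\Big\rceil,\qquad\delta=2^{-m-2}\eta,\qquad\Theta=\frac{\Phi_0}{\max\{|\Phi_0|,2^{j-2}\}}.$$
Then $|\Theta|\le1$, with equality on $S_j$, and $|\nabla\Theta|\le20\cdot2^{-j}/w$. By (3), the second moment matrix of $\Theta$ under $\mu'(\cdot\mid S_j)$ is at most $16j^2I/M$.

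Approximate the density of $\mu'(\cdot\mid S_j)$ in $L_1(\mu')$ by a smooth positive density $v\le2\cdot4^jj^2$, closely enough that
$$\int\Theta\Theta^\top v\,d\mu'\preceq\frac{17j^2}MI,\qquad\int|\Theta|\,v\,d\mu'\ge1-\delta .$$
Let $T$ be the optimal map from $\mu'$ to $v\mu'$. Lemma 10 with $v_0=1$ gives $\int\|DT\|_{\rm op}\,d\mu'\le Cj$.

Thus $\Theta\circ T$ is a weak $(N/(34j^2),r_1,\delta)$-field with $r_1=c\,2^jw/j$. By (4) we may choose $c$ so that $r_1\le\ell$. Lemma 11 yields an $(N/(34j^2),\delta r_1,2\delta)$-field.

*Step 5: recovering the dimension.* Apply Lemma 12 a total of $m$ times. The first parameter becomes at least $N/\eta$, and the third becomes at most $2^{m+2}\delta=\eta$. The second is
$$r=(c_0\delta)^m\delta r_1\ge\frac{2^j}{j}\exp\{-C\log^2(2j/\eta)\}\,w\ge c_\eta w .$$
Here $c_\eta>0$ does not depend on $j$, because $2^j$ dominates the other factors. We have obtained an $(N/\eta,r,\eta)$-field $\Phi_1$.

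*Step 6: the Gaussian function.* Let $F_1=g^\top\Phi_1$, and let $[F_1]$ be its truncation at $\pm A_0$. Put $h_1=P_t[F_1]$ with $t=\eta r^2$. By F1 and F7, $h_1$ extends to an element of $\mathcal B(A,A/w)$, with $A$ depending only on $\eta$.

By the spectral theorem, $\int(F_1-P_tF_1)^2d\mu'\le t\int|\nabla F_1|^2d\mu'$, whose expectation is at most $\eta$. Each $F_1(x)$ is centred normal with variance at most one, so $\mathbb E\int(F_1-[F_1])^2d\mu'\le\eta$. Therefore $\mathbb E\int(F_1-h_1)^2d\mu'\le4\eta$.

To return to $\mu$, let $S=\Omega\cap\{p\le2p'\}$ and $\Phi=\mathbb 1_S\Phi_1$. Then $\mu(S^c)\le2\eta/A_0^2$ and $\mu'(S^c)\le\eta$. Consequently
$$\int|\Phi|^2d\mu\ge1-4\eta,\qquad\int\Phi\Phi^\top d\mu\preceq\frac{2\eta}NI,\qquad\mathbb E\|F-h_1\|^2\le8\eta+2\eta=\epsilon .\qquad■$$

**Proof of Theorem 1.**

*Upper bound.* Let $E$ be the subspace in the statement, $\Pi$ the projection onto it and $k$ its kernel. Then $\|k\|\le\sqrt N$. By concavity, $\omega(t)\le\omega(w_N)(1+t/w_N)$. By F7, each $f\in\mathcal F_\omega$ is uniformly within $\omega(w_N)$ of a function with Lipschitz constant $\omega(w_N)/w_N$. Hence
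$$\|f-\Pi f\|\le3\omega(w_N).\tag{5}$$
Since $\|\Pi(fq)\|\,\|f\|\ge\langle fq,\Pi f\rangle\ge\|f\|^2/b-3b\,\omega(w_N)\|f\|$, we obtain
$$\sqrt{D_f}\ge\|f\|/b-3b\,\omega(w_N).\tag{6}$$
Lemma 8 gives $\rho_n^{\rm ker}\le CR_n$.

*Lower bound.* If $\omega(w_1)^2<1/n$, then $R_n^2<2/n$. Take $Y=\pm1$ and the constant alternative $f=c/\sqrt n$. Its $\chi^2$ divergence from the null is at most $e^{c^2}-1$, which settles this case.

Otherwise let $N$ be the largest integer with $\sqrt N/n\le\omega(w_N)^2$. Evaluating (1) at $N+1$ gives $R_n^2\le3\sqrt N/n$. Take $F$ from Theorem 2, and let $h$ be its projection onto $\mathcal B(A,A/w_N)$.

The norm $\|F\|$ is a $\sqrt{\epsilon/N}$-Lipschitz function of $g$. Its variance is at most $\epsilon$, so its mean is at least $\sqrt{1-2\epsilon}\ge3/4$. Gaussian concentration, Anderson's inequality and Markov's inequality give
$$\sup_{\phi\in L_2(\mu)}\mathbb P\big(\|F-\phi\|\le\tfrac12\big)\le e^{-N/(32\epsilon)},\qquad\mathbb P\big(\|F-h\|>\tfrac14\big)\le16\epsilon.\tag{7}$$

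Put $a=N^{1/4}/(2A\sqrt n)$, so that $2aA\le\omega(w_N)\le2$. Then
$$|ah(x)-ah(x')|\le\omega(w_N)\min\{1,|x-x'|/w_N\}\le\omega(|x-x'|),$$
and $ah\in\mathcal F_\omega$. By (7), $\|ah\|\ge a/4$ except with probability $16\epsilon+e^{-1/(32\epsilon)}$.

The exponent in Lemma 9 is at most $b^2\epsilon$. For $\epsilon$ small in terms of $\alpha$ and $b$, every test thus has total error above $\alpha$ at radius $a/4\ge R_n/(14A)$. ■

**Proof of Theorem 3.**

(i) Condition on $\hat f$. The responses $(Y-\hat f(X))/2$ satisfy A3 and A4, with regression function $\tilde f=(f-\hat f)/2$. Use the kernel of Theorem 1 on the remaining observations, so that $\tau\le2bR_n^2$.

Under the null, $D_{\tilde f}\le b^2\|\tilde f\|^2\le CR_n^2$ with probability at least $1-\alpha/3$. Under the alternative, $\|\tilde f\|\ge\rho/2$ and (6) applies. Lemma 8 with $\beta=\alpha/3$ shows that a critical value $C'R_n^2$ separates the two cases.

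(ii) Use the prior from the proof of Theorem 1, and choose $c$ so that $cR_n\le a/8$. There are at most $e^{3N}$ covering balls. Apply (7) with $\phi$ equal to each centre divided by $a$. This gives $\operatorname{dist}(ah,\mathcal M)\ge a/8$, except with probability $16\epsilon+e^{3N-N/(32\epsilon)}$. Lemma 9 with small $\epsilon$ completes the proof. ■

**Proof of Corollary 4.**

Let $\Gamma(m)$ count the vectors $\nu\in\{0,1,\dots\}^d$ with $|\nu|^2\le m$. Let $m_N$ be the least integer with $\Gamma(m_N)>N$.

Expansion in the cosine basis $\prod_i\cos(\pi\nu_ix_i)$ gives $w_N\le1/(\pi\sqrt{m_N})$. Conversely, consider $\sqrt2\cos(2\pi\nu^\top x)$ and $\sqrt2\sin(2\pi\nu^\top x)$ for $0<|\nu|^2\le m_N$. These are at least $2N$ orthonormal functions, each with Lipschitz constant at most $2\pi\sqrt{2m_N}$. Any $N$-dimensional space is at distance at least $1/\sqrt2$ from one of them. Hence $w_N\ge1/(4\pi\sqrt{m_N})$.

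Elementary counting gives
$$\max\{2,d/m\}^m\le\Gamma(m)\le(2ed/m)^m\quad(1\le m\le d),$$
$$(m/d)^{d/2}\le\Gamma(m)\le(4e^2m/d)^{d/2}\quad(m\ge d).$$
The upper bounds use $\sum_i\nu_i\le\min\{m,\sqrt{md}\}$. It follows that
$$w_N^2\asymp\min\Big\{1,\frac{\log(1+d/\log N)}{\log N}\Big\}\quad\text{for }2\le N\le e^{2d}.$$
Also $w_N^2\gtrsim N^{-2/d}/d$ for all $N$, and the reverse bound holds for $N\ge e^{d/5}$.

If $d\le\log n$, the two terms in (1) balance at $N=\lceil(nd^{-s})^{2d/(d+4s)}\rceil\ge e^{d/5}$. This gives the first case. If $d\ge\log n$, then
$$\min\{1,w_{n^2}^{2s}\}\le R_n^2\le w_n^{2s}+n^{-1/2}.$$
Here $w_{n^2}\asymp w_n\gtrsim(\log n)^{-1/2}$, which gives the second case. ■

**Proof of Theorem 5.**

Let $m=\lceil2\kappa\rceil$, so that $m-1<2\kappa<m$. Fix $\delta>0$.

*Upper bound.* Put $Z=(1+4\gamma)^{-d/2}$. The measure $Z^{-1}k\,d(\mu\otimes\mu)$ is the law of a Gaussian pair with marginals $\mu_\sigma=N(0,\sigma^2I)$ and coordinatewise correlation $\varrho$, where
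$$\sigma^2=\frac{1+2\gamma}{1+4\gamma},\qquad\varrho=\frac{2\gamma}{1+2\gamma}.$$
Because $d\gamma^2\to0$,
$$\frac{\|k\|}Z=\Big(1+\frac{16\gamma^2}{1+8\gamma}\Big)^{d/4}\to1,\qquad\chi^2(\mu_\sigma,\mu)=\{1-(1-\sigma^2)^2\}^{-d/2}-1\to0 .$$

Let $f=Lh$, with $h$ 1-Lipschitz and $\|h\|^2\ge1/m+\delta$. Gaussian concentration gives $\|h\|_{L_4(\mu)}\le\|h\|+C$. By Cauchy–Schwarz, $\int h^2d\mu_\sigma=(1+o(1))\|h\|^2$ uniformly in $h$.

Let $c_j$ be the squared norm of the degree-$j$ Hermite component of $h$ under $\mu_\sigma$. Then $\sum_jjc_j=\sigma^2\int|\nabla h|^2d\mu_\sigma\le1$. So $\sum_{j<m}c_j\ge\delta/2$ for large $d$. Mehler's formula gives
$$D_f=L^2Z\sum_j\varrho^jc_j\ge L^2Z\varrho^{m-1}\delta/2 .$$
Thus $nD_f/\|k\|\ge d^{\kappa-(m-1)/2-o(1)}\to\infty$, and Lemma 8 applies.

*Lower bound.* Take $m$ disjoint blocks $x^{(1)},\dots,x^{(m)}$ of $p=\lfloor d/m\rfloor$ coordinates. For a standard normal tensor $g$, let
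$$F(x)=p^{-m/2}\,g^\top\big(x^{(1)}\otimes\dots\otimes x^{(m)}\big).$$
This function has $\lambda=p^{-m}$ in Lemma 9, and $\|F\|\to1$ in probability. Conditioning on $X$ shows that $F(X)$ converges in law to a standard normal $\xi$ with bounded fourth moments, and that $|\nabla F(X)|^2\to m$ in probability.

A net argument bounds the norm of $g$, as a multilinear form, by $C_m\sqrt p$ with probability tending to one. On that event, $\|\nabla^2F\|_{\rm op}\le C_m'/\sqrt p$ on the convex set $W=\{\max_l|x^{(l)}|\le2\sqrt p\}$. Fix $A\ge1$ and let
$$S=W\cap\{|F|\le A,\ |\nabla F|\le\sqrt m+\delta\}.$$
For large $d$, the restriction of $F$ to $S$ is $(\sqrt m+2\delta)$-Lipschitz. This follows from Taylor's formula for points within distance $2A$, and from $|F|\le A$ for the others. By F7 the restriction extends to an element of $\mathcal B=\mathcal B(A,\sqrt m+2\delta)$. Therefore
$$\limsup_{d\to\infty}\mathbb E\operatorname{dist}(F,\mathcal B)^2\le\mathbb E\big[(|\xi|+A)^2\mathbb 1\{|\xi|>A\}\big],$$
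which is arbitrarily small for large $A$.

Let $h$ be the projection of $F$ onto $\mathcal B$, and put $a=L/(\sqrt m+2\delta)$. Since $L\to0$, we have $ah\in\mathcal F_\omega$ for large $d$. Moreover $\|ah\|\ge(1-\delta)a$ with probability as close to one as desired. The exponent in Lemma 9 is $d^{2\kappa-m+o(1)}\to0$. Let $\delta\downarrow0$. ■

**Proof of Theorem 6.**

We prove the result with $9\eta$ in place of $\eta$, for $\eta<1/2$. Fix $m=\lceil\eta^{-2}\rceil$ and a large integer $J$.

*The design.* Form a graph on $\{1,\dots,m\}^J$ by joining points at maximum-norm distance one. Let $\mathcal E$ be its edge set, $e=\#\mathcal E$, and $o$ a fixed vertex. For a vertex $z$, let $\mathcal C_z\subset\{0,1\}^{\mathcal E}$ consist of the edge sets whose odd-degree vertices form $\{o\}\triangle\{z\}$.

For $z\ne z'$, the symmetric difference of an element of $\mathcal C_z$ and an element of $\mathcal C_{z'}$ contains a path from $z$ to $z'$. It therefore has at least $|z-z'|_\infty$ edges. Conversely, adding a fixed shortest path modulo two maps $\mathcal C_z$ bijectively onto $\mathcal C_{z'}$.

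Draw $Z$ uniformly from the vertices. Given $Z$, draw $c_1,\dots,c_D$ independently and uniformly from $\mathcal C_Z$, where $D\ge e^2/\eta^4$. Put
$$X=(c_1,\dots,c_D)/\sqrt{mD}.$$
Then $X$ determines $Z$, and on the support
$$|x-x'|\ge\sqrt{|z-z'|_\infty/m}\ge|z-z'|_\infty/m.\tag{8}$$

*A test that needs few observations.* Let $f\in\mathcal F_\omega$ and $\bar f(z)=\mathbb E(f(X)\mid Z=z)$. Changing $H$ of the blocks $c_l$ changes $f$ by at most $\sqrt{eH/D}\le\eta+eH/(\eta D)$. By F7 and the Efron–Stein inequality given $Z$, we have $\|f-\bar f(Z)\|\le2\eta$.

Adding the same shortest path to every block shows that
$$|\bar f(z)-\bar f(z')|\le\sqrt{|z-z'|_\infty/m}\le\eta+|z-z'|_\infty/(\eta m).$$
Write $Z=\lceil mU\rceil$ with $U$ uniform on $[0,1]^J$. By F7 there is $G:[0,1]^J\to[-1,1]$, Lipschitz with constant $1/\eta$ in the maximum norm, such that $|G(U)-\bar f(Z)|\le2\eta$.

By F5 and truncation, $G$ is within $\eta$ in $L_2$ of a $[-1,1]$-valued function of $j_0(\eta)$ coordinates. Take its conditional expectation given $Z$, and round towards zero to multiples of $\eta$. We conclude that $f$ is within $6\eta$ of a member of a fixed class $\mathcal G$ of $[-1,1]$-valued functions, with $\log\#\mathcal G\le C_\eta\log J$.

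If $\|f\|\ge9\eta$, some $\phi\in\mathcal G$ has $\mathbb E[Y\phi(X)]\ge27\eta^2$. Under the null all these moments vanish. Truncating $Y$ at $\pm\eta^{-2}$ changes each moment by at most $\eta^2$. Reject when some truncated sample moment exceeds $13\eta^2$. By Hoeffding's inequality and a union bound, $\rho^*_{n_0}\le9\eta$ once $n_0\ge C_{\eta,\alpha}\log J$.

*Kernel tests.* By (8) and F7, the functions $f_l=(Z_l-\frac{m+1}2)/m$, $l\le J$, extend to members of $\mathcal F_\omega$. They are independent and centred, and $\|f_l\|\ge1/4$. Let $Y=\pm1$ have conditional mean $f_l$, with one $l$ drawn uniformly for the whole sample.

Given the covariates, the mean of $\prod_{i\in S}Y_i$ is
$$\beta_S=J^{-1}\sum_l\prod_{i\in S}f_l(X_i).$$
For $S\ne\emptyset$ we have $\mathbb E\beta_S^2\le1/J$. Take $t$ from F6 with $\delta=(1-\alpha)/3$, and put $B=\sum_{1\le\#S\le t}|\beta_S|$. Then $\mathbb EB\le(n+1)^t/\sqrt J$.

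Following Alon et al. (2003), mix the conditional law of $(Y_i)$ with the uniform laws on $\{\prod_{i\in S}y_i=-\operatorname{sgn}\beta_S\}$, using weights proportional to $1$ and $|\beta_S|$. The result is $t$-wise uniform and within total variation $B$ of the conditional law.

Since $|Y_i|=1$, a kernel test is a quadratic threshold in $(Y_i)$, given the covariates and its randomization. By F6, its total error at radius $1/4$ is at least $1-\delta-(n+1)^t/\sqrt J$. This exceeds $\alpha$ for large $J$ and all $n\le J^{1/(4t)}$. Take $J=\lfloor\exp(n_0/C_{\eta,\alpha})\rfloor$. ■

**Proof of Corollary 7.**

The estimator has mean $\Pi f$ and integrated variance at most $N/n$. The upper bound follows from (5).

If $\omega(w_1)^2<1/n$, two constant functions give the lower bound $c/n$. Otherwise let $N$ be the largest integer with $N/n\le\omega(w_N)^2$. The stated minimum is then at most $4N/n$. Take $F$ and $h$ as in the proof of Theorem 1, now with $a=\sqrt{N/n}/(2A)$, and let $Y=\pm1$ have conditional mean $ah\in\mathcal F_\omega$.

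The mutual information between $F$ and the sample is at most $na^2A^2=N/4$. By Fano's inequality and (7), every estimator satisfies
$$\mathbb P\big(\|F-\hat f/a\|\le\tfrac12\big)\le\frac{N/4+\log2}{N/(32\epsilon)}\le32\epsilon .$$
With $\epsilon=1/96$, the second bound in (7) gives $\|\hat f-ah\|\ge a/4$ with probability at least $1/2$. The minimax risk is therefore at least $cN/n$. ■
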